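# Steering a Switched Needle with Positive Clearance among Semialgebraic Obstacles Is Undecidable

Claude

*Autonomous unpublished manuscript*

***Abstract*— Numerical methods for constrained switched systems begin by searching for a feasible trajectory. We prove that no algorithm can decide whether one exists, even for the two-mode bevel-tip needle and even when every feasible instance is promised to be strictly feasible. We construct compact semialgebraic free spaces in $\mathbb{R}^3$, depending on one rational parameter, with a fixed neighborhood of entry poses and a fixed target ball. If a universal machine halts on the encoded input, the needle reaches the target from every entry pose without touching an obstacle. Otherwise no path obeying the needle's curvature bound reaches it, even with contact allowed. The obstacles are curved, and neither the path length nor the number of jumps is bounded in advance. It follows that the available clearance has no computable lower bound, and that the jump-penalized optimal value converges at no computable rate as the penalty vanishes.**

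## I. INTRODUCTION

An optimal control method for a constrained switched system must become feasible before it can usefully reduce the cost. Gonzalez et al. [10] addressed this with a *Phase I/Phase II* mode insertion algorithm that also penalizes jumps. Their first example is the bevel-tip needle, which alternates between advancing along a circle and turning about its axis [6]. Their guarantee is local: Phase I may stop at an infeasible point, and one does not then know whether the problem or the method is at fault. We ask whether any method can always tell.

Without differential constraints, planning among semialgebraic obstacles is decidable [19]. For small-time controllable vehicles, the existence of a contact-free path reduces to that case [14], but the needle cannot reverse. Fortune and Wilfong decide the existence of bounded-curvature paths among polygons in the plane [7], where the shortest-path and self-avoiding versions are NP-hard [12]. In space, Fu et al. give a resolution-complete needle planner under a bound on the insertion length [9]. Solovey suggests that part of the cost of complete planning comes from instances of vanishing clearance, and asks how clearance affects complexity [20].

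Undecidability is known when the dynamics or the actions can be designed [2], [17], [21], and for light rays and billiards [16], [18]. Such simulations typically carry information along exact trajectories, and a fixed amount of noise destroys them [1], [8]. Henzinger and Raskin show that undecidability survives in certain hybrid automata with open guards [11]. A vehicle that never touches an obstacle is in a different position. Its dynamics are given, it can perturb its own motion at any time, and no constraint is ever active.

Our main result, Theorem 1, is that the needle's problem is undecidable nonetheless, for curved semialgebraic obstacles and paths of unrestricted length. The instances are either solvable with positive clearance from a whole neighborhood of entry poses, or unsolvable even with contact.

The construction stores a real number in the choice of a great circle on a unit sphere. To pass without contact, the needle must leave the family of valid circles by a positive offset. This offset bounds every error that the needle can introduce, and the geometry forces it to grow exponentially. A path that survives for a long time must therefore have been very accurate. We borrow the coding of machines by integers from Minsky and Conway [5], [15], the use of a single real register from Kurganskyy et al. [13], and the wiring of a state graph by channels from [17], [18].

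Section II formulates the problem and Section III describes the encoding. Section IV analyzes the geometric components, Section V assembles them and proves the theorem, Section VI draws consequences for optimal control, and Section VII concludes.

## II. PROBLEM FORMULATION

We use the needle of [10] on $SE(3)$ rather than in Euler angles, and scale lengths so that its curvature is one. In the *Forward* mode the tip moves along a unit circle. In the *Turn* mode it stays in place and selects the next bending direction. A trajectory $\xi$ with a finite mode sequence $\sigma$ therefore traces a **needle path**: a $C^1$ concatenation of finitely many arcs of unit circles.

A **state** is a pair $(P,T)\in\mathbb{R}^3\times S^2$ of a position and a heading. A unit-speed path is **admissible** if its heading is 1-Lipschitz. Needle paths are admissible. As in [10], the length is free and a path may cross itself. Two paths are $\varepsilon$-**close** if, after affine reparametrization on $[0,1]$, they differ by at most $\varepsilon$ in $C^1$. We write $\mathbb{B}(P,\rho)$ for an open ball.

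The free space is a compact semialgebraic set $F\subset\mathbb{R}^3$, and the **clearance** of a path is its distance from $\mathbb{R}^3\setminus F$. Every closed semialgebraic set has the form $\bigcup_i\bigcap_j\{p_{ij}\le 0\}$ for polynomials $p_{ij}$ [4]. It is thus the zero set of the $C^2$ function $\prod_i\sum_j\max(p_{ij},0)^3$. Subtracting two such functions and cutting off gives a $C^2$ function $h$ that is negative exactly on the interior of $F$, positive exactly off $F$, and constant far away. This $h$ satisfies the assumptions of [10]. Let $\psi(\xi)=\max_t h(P(t))$.

**Phase I Problem:** *Given $F$, an initial pose and a ball $\mathcal T$, decide whether some trajectory $\xi$ ends in $\mathcal T$ and satisfies $\psi(\xi)\le 0$. In the* strict *problem, require $\psi(\xi)<0$.*

All sets and maps that define our obstacles are semialgebraic over the real algebraic numbers, so they can be described by formulas with integer coefficients. A *Nash* map is an analytic map of this kind. We use three standard facts [4]: the first-order theory of the reals is decidable, algebraic points are dense in such sets, and the implicit function theorem holds for Nash maps.

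For the strict problem there is no difference between needle paths and admissible paths.

**Proposition 1:** *Every admissible path is a $C^1$ limit of needle paths with the same initial state.*

*Proof.* In a parallel frame the path solves $\dot P=T$, $\dot T=k_1N+k_2B$, $\dot N=-k_1T$, $\dot B=-k_2T$, with $(k_1,k_2)$ in the unit disc. Needle paths correspond to piecewise constant controls on the unit circle. The claim is the chattering lemma [3]. □

## III. ENCODING SCHEME

In this section, we describe a machine with one real register that tolerates errors of a specific kind.

Fix a two-counter machine whose set of halting inputs $w\in\mathbb N$ is complete for the recursively enumerable sets [15]. We may assume that it has one halting instruction and empties both counters before reaching it. Let $t(w)$ be its running time.

Give each instruction $q$ its own prime $\pi_q>3$, let $p=6\prod_q\pi_q$, and code the configuration $(q,i,j)$ by $\pi_q2^i3^j$. The residue $r\in\{0,\dots,p-1\}$ of the code determines $q$ and which counters vanish. One step therefore multiplies the code by a positive rational $\alpha_r$. Let $r_*$ be the halting residue, and put $\alpha_r=1$ for $r=r_*$ and for unused residues.

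Let $c_*$ and $c_0,\dots,c_{p-1}$ be positive integers congruent to $1$ modulo $p$, with $b_r:=\alpha_rc_r\ge1$. Define

$$m_0=c_*\cdot(\text{initial code for }w),\qquad m_{i+1}=b_rm_i\quad\text{when } m_i\equiv r \pmod p. \tag{1}$$

Then $m_i\ge c_*$ is an integer with the same residue as the $i$th code. The machine halts if and only if $m_i\equiv r_*$ for some $i$.

Consider the directed graph with vertices $I$, $H$, and $D_r,A_r$ for $0\le r<p$. Its **wide** edges are $I\to H$, $H\to H$, $H\to D_r$ and $A_r\to H$. Its **narrow** edges are $D_r\to A_r$. Given integers $\Lambda,R\ge1$ and $K\ge2$, each wide edge carries the map $f$ and each narrow edge the map $\varphi_r$, where

$$f(u)=\frac{u}{1-\Lambda u},\qquad \varphi_r(u)=\omega\Big(\frac{K+r/p-1/(\Lambda u)}{b_r}\Big),\qquad \omega(v)=\frac{pv}{\Lambda(1-pRv-pv^2)}. \tag{2}$$

We use $\varphi_r$ only near $\bar u_r=1/(\Lambda(K+r/p))$.

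In the coordinate $z=1/(\Lambda u)$, the map $f$ subtracts one, and $u=\omega(1/m)$ corresponds to $z=m/p-R-1/m$. Counting down thus reveals the residue of $m$, while the term $1/m$ keeps a copy of $m$.

**Definition 1:** *Let $g>1$, $L\ge1$ and $\varepsilon_0>0$. A **run** is a walk from $I$ to $D_{r_*}$ with a pair $(u,a)$ at each visited vertex, where $|u|\le 1/(2\Lambda)$ and $a\ge0$, such that:*

1. *At $I$, $|u-\omega(1/m_0)|\le La$.*
2. *If an edge with map $\varphi$ leads from $(u,a)$ to $(\hat u,\hat a)$, then $|\hat u-\varphi(u)|\le L\hat a$ and $\hat a\ge a$. On wide edges, $\hat a\ge ga$.*
3. *At each $D_r$, $|u-\bar u_r|+a\le\varepsilon_0$.*

*The run is **exact** if $a=0$ throughout.*

**Proposition 2:** *Fix $\Lambda,K,R,b_r,g,L$. For all sufficiently small $\varepsilon_0$ and then all sufficiently large $c_*$, the following hold for every $w$.*

*(a) If the machine halts, there is an exact run. It has $0<u\le1/(\Lambda(K-1))$ throughout, and $|u-\bar u_r|=O(1/c_*)$ at $D_r$.*

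*(b) If there is a run, the machine halts and the run has at least $t(w)$ wide edges.*

*Proof.* (a) Start from $\omega(1/m_i)$ with $m_i\equiv r$, and take $(m_i-r)/p-R-K\ge2$ wide edges ending at $D_r$. There $z=K+r/p-1/m_i$, and $\varphi_r$ produces $\omega(1/m_{i+1})$.

(b) We use the elementary implication

$$z>0,\quad |1/\tilde z-1/z|\le e\le 1/(2z)\quad\Longrightarrow\quad|\tilde z-z|\le2z^2e. \tag{3}$$

Delete the narrow edges from the walk and call the pieces rounds. Consider a round with $k$ edges that ends at $D_r$. Number its pairs backwards, from $(u^0,a^0)$ at $D_r$ to $(u^k,a^k)$, so that $a^j\le g^{-j}a^0$. Since $f'\ge4/9$ for $|u|\le1/(2\Lambda)$,

$$\Big|u^{j+1}-\frac1{\Lambda(z^j+1)}\Big|\le3Lg^{-j}a^0$$

as long as $z^j\ge1$. For small $\varepsilon_0$, induction on $j$ with (3) gives

$$|z^j-z^0-j|\le L_1a^0,\qquad L_1=6\Lambda L\sum_{l\ge0}(K+l+3)^2g^{-l}. \tag{4}$$

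Let $L_2=L+2p(L_1+1)$. We show by induction that round $i$ begins with $|u^k-\omega(1/m_i)|\le L_2a^k$ and has $r\equiv m_i$. The inequality holds for round $0$ by condition 1.

Assume it for round $i$. Then $u^k\le\omega(1/m_i)+L_2\varepsilon_0$, so $z^k$ is as large as we wish, uniformly in $i$ and $w$. By (4), $k\ge z^k-K-2$. Hence $2\Lambda L_2(z^k)^2g^{-k}\le1$, and (3) gives

$$|z^k-(m_i/p-R-1/m_i)|\le a^0.$$

Write $z^0=K+r/p-v$. Combining the last bound with (4) yields

$$\Big|\Big(\frac{m_i-r}{p}-R-K-k\Big)+v-\frac1{m_i}\Big|\le(L_1+1)a^0 .$$

The inner parenthesis is a multiple of $1/p$, while $v$, $1/m_i$ and $a^0$ are small. It therefore vanishes. Thus $r\equiv m_i$ and $|v-1/m_i|\le(L_1+1)a^0$. Since $|\omega'|\le2p$ near $0$, condition 2 on the narrow edge gives the inequality for round $i+1$.

The last round has $r=r_*$, which proves both claims. □

It remains to build obstacles among which every path to the target defines a run, and every exact run can be followed without contact.

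## IV. ANALYSIS OF THE COMPONENTS

This section treats in turn the spheres that store the register, the links that transfer it, and the routes that apply a map to it. Dots denote derivatives in arclength, and primes denote variations. A *sinusoid* is a solution of $\ddot y+y=0$.

### A. Spheres

An oriented great circle on the unit sphere with center $c$ carries the frame $T$, $N=c-P$, $B=T\times N$. The constant vector $B$ is its **pole**. We describe a variation $B'$ by the sinusoid $y=-B'\cdot N$, for which $\dot y=B'\cdot T$. Differentiating the orthogonality relations shows that the accompanying variations of a state on the circle are

$$P'=\tau T-yB,\qquad T'=\tau N-\dot yB,\qquad\tau\in\mathbb R. \tag{5}$$

A **beam** is a Nash curve of poles $\beta(u)$, defined near some $u_0$, with $\beta'\ne0$. Put $X=\beta'\times\beta/|\beta'|$. Nearby great circles have coordinates $(u,a)$ defined by

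$$B=\cos a\;\beta(u)+\sin a\;X(u).$$

Let $y$ be the sinusoid of $\beta'$. Then $\beta'\times\beta=-\dot yN-yT$. At $a=0$, a variation with sinusoid $\tilde y$ therefore satisfies

$$|\beta'|\,da=\dot y\tilde y-y\dot{\tilde y}. \tag{6}$$

The beam is **convex** if $\beta''\cdot X>0$ at $u_0$. A **focus** $Z$ is one of the two points $c\pm X(u_0)$, which are the points of the circle $\beta(u_0)$ where $y=0$. The **caustic** $\mathcal C$ is the curve $c\pm X(u)$ through $Z$, for $u$ in a small closed interval around $u_0$. Our first obstacle is the **ridge**

$$\{P\in\mathbb B(Z,\rho)\;:\;1-|P-c|>\operatorname{dist}(P,\mathcal C)^6\}.$$

The next result quantifies the classical fact that a short admissible path cannot touch a unit sphere from inside without following a great circle.

**Proposition 3:** *Let $\beta$ be convex, let $\Gamma$ be an arc of the circle $\beta(u_0)$ of length less than one with $Z$ in its interior, and let $\rho$ be small.*

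*(a) Great circles with $(u,a)$ near $(u_0,0)$ and $a>0$ miss the closure of the ridge.*

*(b) Suppose an admissible path is sufficiently close to $\Gamma$, avoids the ridge, and has both endpoints in $\{|P-c|\le1\}$. Then it is $O(a^2)$-close to an arc of a great circle with coordinates $(u,a)$, and it passes within $O(|a|)$ of the ridge. The constants do not depend on the path, and $(u,a)\to(u_0,0)$ as the path tends to $\Gamma$.*

*Proof.* (a) The function $u\mapsto\beta(u)\cdot X(v)$ vanishes with its derivative at $u=v$ and has positive second derivative. It is therefore nonnegative. Since $X(u)\cdot X(v)>0$, we get $B\cdot X(v)>0$ for all $v$, so the circle misses $\mathcal C$. The closure of the ridge meets the sphere only in $\mathcal C$.

(b) Write the path as $c+Y(t)$ for $0\le t\le l$, and let $e=(|Y|^2-1)/2$. Since $|\dot Y|=1$ and $|\ddot Y|\le1$,

$$\ddot e+e=\tfrac12+Y\cdot\ddot Y+\tfrac12|Y|^2\ge\tfrac12|\ddot Y+Y|^2 .$$

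Green's formula reads

$$-e(t)\sin l=-e(0)\sin(l-t)-e(l)\sin t+\int_0^l\sin(\min(s,t))\sin(l-\max(s,t))\,(\ddot e+e)(s)\,ds,$$

and all three terms on the right are nonnegative.

Let $d\ge0$ be the minimum of $-e$ over the times at which the path is within $\rho/2$ of $Z$. This number is small, and those times are bounded away from $0$ and $l$. Hence

$$|e(0)|+|e(l)|+\int_0^l\min(s,l-s)\,|\ddot Y+Y|^2\,ds=O(d).$$

Separate the times within $d^{1/3}$ of an endpoint and apply Cauchy–Schwarz to the rest. This gives $\int|\ddot Y+Y|=O(d^{1/3})$. So $Y$ is $O(d^{1/3})$-close to $Y(0)\cos t+\dot Y(0)\sin t$. Taking norms at $t=l$ gives $Y(0)\cdot\dot Y(0)=O(d^{1/3})$. The path is therefore $O(d^{1/3})$-close to an arc of a great circle, with coordinates $(u,a)$ near $(u_0,0)$.

This circle passes within $|a|$ of the point $c\pm X(u)$ of $\mathcal C$, which is near $Z$ and in the closure of the ridge. Since the path avoids the ridge and $-e\le1-|Y|$,

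$$d\le\big(|a|+O(d^{1/3})\big)^6=O(a^6)+O(d^2).$$

Thus $d=O(a^6)$, and the claims follow. □

### B. Links

A **link** is an arc of a unit circle, of length $\ell<1$, whose initial state lies on a great circle of one unit sphere and whose final state lies on a great circle of another. Its endpoints are its **junctions**. Let $o$ be its center, $n=o-P$ its inward normal, and $k=T\times n$. At junction $i\in\{1,2\}$, define $\theta_i$ in the frame of the great circle by

$$n=\cos\theta_i\,N-\sin\theta_i\,B .$$

For a variation $(P',T')$ of a state on the link, put

$$j_0=P'\cdot n,\qquad j_1=T'\cdot n-P'\cdot T .$$

If the link itself varies, then $\delta=o'\cdot n$ is a sinusoid, and differentiating $o=P+n$ gives $(j_0,j_1)=(\delta,\dot\delta)$. If the spheres stay fixed, (5) shows that at each junction

$$\delta=y\sin\theta,\qquad\dot\delta=\dot y\sin\theta-\tau(1-\cos\theta). \tag{7}$$

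Let $\mathcal L(u)$ be a Nash family of links from a beam $\beta_1(u)$ to a beam $\beta_2(u)$. We call it **positive** if $\delta>0$ on the closed arc $\mathcal L(u_0)$. Then $y\neq0$ and $\sin\theta\ne0$ at both junctions.

For a positive family, each junction traces a curve with $P'\cdot B\ne0$. Let $(P_0;T_0,N_0,B_0)$ be its frame at $u_0$. Along this curve, $T_0\cdot(P-P_0)$ is a Nash function $\chi_0$ of $B_0\cdot(P-P_0)$. Put

$$\chi(P)=T_0\cdot(P-P_0)-\chi_0\big(B_0\cdot(P-P_0)\big).$$

The **gate** is the surface $\chi=0$. It contains the junction curve and is transversal to $T_0$. Our second obstacle is the **wedge**

$$\{P\in\mathbb B(P_0,\rho)\;:\;|P-c|-1>|\chi(P)|\}.$$

For small $\rho$ it has two properties.

- **(W1)** A path that avoids the wedge can cross the gate in $\mathbb B(P_0,\rho)$ only where $|P-c|\le1$.
- **(W2)** A path in $\mathbb B(P_0,2\rho)$ with heading within $4\rho$ of $T_0$ misses the closure of the wedge if it crosses the gate where $|P-c|<1$.

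For (W2), note that along such a path $\chi$ increases at a rate above $1/2$, while $|P-c|$ changes at a rate below $1/2$.

Let $\Sigma_i(u,a)$ be the state at which the great circle $(u,a)$ crosses gate $i$. The end states of $\mathcal L(u)$ are $\Sigma_i(u,0)$. At $a=0$, the tangent plane of $\Sigma_i$ is spanned by $\partial_u$ and the variation $(P',T')=(0,B)$. On these two vectors $(j_0,j_1)$ equals $(\delta,\dot\delta)$ and $(0,-\sin\theta_i)$, so $j_0,j_1$ are coordinates on the plane. By (5) and (6), $|\beta_i'|\,da$ equals $0$ and $y$ on the same vectors. With (7) this gives

$$\dot\delta j_0-\delta j_1=|\beta_i'|\sin^2\theta_i\;da . \tag{8}$$

The **gain** of the family is $|\beta_1'|\sin^2\theta_1\big/\big(|\beta_2'|\sin^2\theta_2\big)$, evaluated at $u_0$.

**Proposition 4:** *Let the family be positive, let $g'>0$ be less than its gain, and let $L_0>0$. Suppose an admissible path is sufficiently close to $\mathcal L(u_0)$, and its end states are within $L_0a_i^2$ of $\Sigma_i(u_i,a_i)$, where the pairs $(u_i,a_i)$ are sufficiently near $(u_0,0)$. If $a_1\ge0$, then*

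$$a_2\ge g'a_1,\qquad|u_2-u_1|=O(a_2),$$

*with a constant that does not depend on the path.*

*Proof.* Along an admissible path, the angle $\phi$ between $T$ and a fixed unit vector $m$ is 1-Lipschitz. While $m\cdot T>0$, we thus have $|\frac{d}{dt}\sin\phi|\le\cos\phi=\frac d{dt}(m\cdot P)$. So both functions $m\cdot P\pm|m\times T|$ are nondecreasing.

Choose $t_-<0$ and $t_+>\ell$ with $t_+-t_-<\pi/2$ and $\delta(t_\pm)>0$. On the circle that contains $\mathcal L(u_1)$, put $m_-=n(t_-)$ and $m_+=-n(t_+)$, and define

$$W_-=m_-\cdot P+|m_-\times T|,\qquad W_+=m_+\cdot P-|m_+\times T| .$$

On $\mathcal L(u_1)$ we have $m_\pm\cdot T>0$ and $|m_\pm\times T|=\mp m_\pm\cdot n>0$. Hence $W_\pm=m_\pm\cdot o$ is constant on that link, and nondecreasing along our path. At a state of the link, $W_\pm$ is smooth and

$$dW_\pm=m_\pm\cdot P'-(m_\pm\cdot T)(n\cdot T')=(m_\pm\cdot n)j_0-(m_\pm\cdot T)j_1 .$$

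In particular, $\partial_uW_\pm=m_\pm\cdot o'=\mp\delta(t_\pm)$ on both gates.

Let $A_i^\pm=\partial_aW_\pm/\delta(t_\pm)$ on $\Sigma_i$, evaluated at the base link, and let $\Delta=u_2-u_1$. Compare each end state with $\Sigma_i(u_1,0)$. Monotonicity and the mean value theorem give

$$\mp\Delta+A_2^\pm a_2\ \ge\ A_1^\pm a_1-o\big(|\Delta|+|a_1|+|a_2|\big). \tag{9}$$

Together, these two inequalities imply $|\Delta|=O(|a_1|+|a_2|)$.

At the base link, the vector $m=m_-/\delta(t_-)+m_+/\delta(t_+)$ lies in the plane of the link and satisfies $m\cdot o'=0$ and $m\cdot T>0$. Therefore $(m\cdot T,m\cdot n)=\kappa(\delta,\dot\delta)$ for a constant $\kappa>0$. By (8),

$$A_i^-+A_i^+=\kappa|\beta_i'|\sin^2\theta_i .$$

Adding the inequalities (9) now yields $a_2\ge(\text{gain})\,a_1-o(a_1+|a_2|)$. Both claims follow. □

**Proposition 5:** *Let the family be positive and let $u$ be near $u_0$. Arbitrarily close to $\mathcal L(u)$ there is a $C^2$ curve of curvature strictly less than one from $\Sigma_1(u,0)$ to a state $\Sigma_2(u_2,a_2)$ with $a_2>0$.*

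*Proof.* Parametrize $\mathcal L(u)$ by $[0,\ell]$ and let $j(t)=\cos t-1$. Let $v=(P',T')$ be the tangent vector of $\Sigma_2$ at $(u,0)$ with $(j_0,j_1)=(j(\ell),\frac{dj}{dt}(\ell))$. The function $\dot\delta j-\delta\,\frac{dj}{dt}$ vanishes at $0$ and has derivative $\delta>0$. So (8) gives $da(v)>0$.

Choose a smooth vector field $V$ along the link with $V\cdot n=j$, $V(0)=\dot V(0)=0$, $V(\ell)=P'$ and $\dot V(\ell)=T'$. The choice of $v$ makes these conditions compatible. The first variation of curvature is $\frac{d^2j}{dt^2}+j=-1$, so $\mathcal L(u)+sV$ has curvature $1-s+O(s^2)$. Its final state is within $O(s^2)$ of $\Sigma_2((u,0)+sv)$. A correction of size $O(s^2)$ in $C^2$ matches that state exactly. Take $s>0$ small. □

### C. Routes

We first linearize the conditions on a link whose two angles agree.

**Proposition 6:** *Let a link have $\theta_1=\theta_2=\theta$ with $\sin\theta\ne0$, and measure arclength from its midpoint. Consider a first-order variation that keeps its end states on great circles of the two fixed spheres, and let $y_1,y_2$ be the sinusoids of the two poles. Then $y_1(0)=y_2(0)$, and $y_1,y_2$ determine the variation.*

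*Proof.* Let $\mu=o'\cdot k+k'\cdot n$. At the junctions $k=\sin\theta\,N+\cos\theta\,B$, and (5) gives

$$\mu=P'\cdot k=-y\cos\theta,\qquad\dot\mu=T'\cdot k=\tau\sin\theta-\dot y\cos\theta .$$

By (7), the function $\delta\cos\theta+\mu\sin\theta$ vanishes at both junctions, with derivative $\tau_i(1-\cos\theta)$. It lies in the span of $1,\cos t,\sin t$, so it is a multiple of $\cos t-\cos(\ell/2)$. Hence $\tau_2=-\tau_1$. With $\zeta=\tau_1\tan(\theta/2)$, equation (7) becomes

$$y_1=\frac{\delta}{\sin\theta}+\zeta\sin(t+\ell/2),\qquad y_2=\frac\delta{\sin\theta}-\zeta\sin(t-\ell/2).$$

Thus $y_1-y_2=2\zeta\cos(\ell/2)\sin t$, which vanishes at $t=0$. If $y_1=y_2=0$, then $\tau_1,\tau_2,\delta,\mu$ all vanish, and so does the variation. □

A **station** is a rational frame $(Z;T,N,B)$ together with the unit sphere centered at $Z+N$ and the beam

$$\beta(u)=\frac{B+uT-u^2N}{\sqrt{1+u^2+u^4}} .$$

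At $u=0$ this beam has $\beta'=T$, $X=-N$ and $y=\sin t$, with $t$ measured from $Z$. It is convex, with focus $Z$.

A **route** is a path between two stations that consists alternately of great arcs and links, and begins and ends at the foci along the circles $\beta(0)$. It is **amplifying** if the product of $\sin^2\theta_1/\sin^2\theta_2$ over its links exceeds one.

Let $E(\theta,\ell)\in SE(3)$ be the displacement of a frame carried rigidly for a length $\ell$ along the unit circle that bends toward $\cos\theta\,N-\sin\theta\,B$. A **cell** is the path

$$E(0,b)\,E(\theta,\ell)\,E(0,b),\qquad 0<b,\ell<\tfrac1{10},\quad\sin\theta\ne0 .$$

It is a link between two great arcs of equal length. A route is **symmetric** if it consists of an even number of cells in which $\sin\theta$ has the signs $+,-,+,\dots,-$.

**Proposition 7:** *Every amplifying route that has algebraic data and is a sufficiently small perturbation of a given symmetric route, between the same stations, has the following property. There is $\Lambda_0$ such that, for every Nash function $\varphi$ and rational $u_0$ with $(u_0,\varphi(u_0),\varphi'(u_0))$ sufficiently near $(0,0,1)$ and $\varphi''(u_0)\ge\Lambda_0$, the spheres of the route carry beams joined by positive families of links, and:*

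1. *The first beam is $\beta(u)$ and the last is $\beta(\varphi(u))$.*
2. *Each inner beam is convex and has a focus in the interior of its arc.*
3. *The product of the gains exceeds one.*

*The circles and links at $u=u_0$ depend only on $(u_0,\varphi(u_0))$. They do so continuously, and at $(0,0)$ they are those of the route.*

*Proof.* Consider first the symmetric route, with spheres $0,\dots,M$. Let $t_j$ be the arclength at the midpoint of link $j$. A *chain* is a choice of poles $B_0,\dots,B_M$ and of links joining consecutive circles.

A unit arc has seven parameters, and placing a state on a given great circle imposes four equations. With the centers and $B_0,B_M$ fixed, a chain therefore solves $8M$ equations in $9M-2$ unknowns. By Proposition 6, a solution of the linearized equations is determined by sinusoids that satisfy

$$y_{j-1}(t_j)=y_j(t_j),\qquad j=1,\dots,M. \tag{10}$$

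Each inner $y_j$ is determined by its values at $t_j$ and $t_{j+1}$. The solutions with $y_0=y_M=0$ thus have dimension at most $M-2$, so the equations have full rank.

It follows that nearby chains are given by a Nash function of the centers, $B_0$, $B_M$, and $M-2$ further coordinates $\lambda$. For fixed centers their tangent space has dimension $M+2$, so it consists of all solutions of (10).

We use two of these solutions. Let $s_0<\dots<s_M$ be the arclengths at the ends of the cells, and put

$$y_j(t)=(-1)^j\sin(t-s_j).$$

The symmetry of the cells gives (10). By (7) and the alternation of signs, $\delta$ is positive at both ends of each link, and hence on the link. Each inner $y_j$ vanishes inside its arc, and $y_0,y_M$ are the sinusoids of the two station beams. The values $q_j=y_j(t_j)$ alternate in sign.

The second solution has $\tilde y_0=0$, $\tilde y_M=y_M$ and $\tilde y_j(t_j)=\frac{j-1}{M-1}q_j$. On each inner sphere,

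$$\dot y_j\tilde y_j-y_j\dot{\tilde y}_j=\frac{-q_jq_{j+1}}{(M-1)\sin(t_{j+1}-t_j)}>0. \tag{11}$$

Let $\lambda_1,\lambda_2$ be close rational approximations of the $\lambda$-components of these two solutions. Let $\lambda_0$ be the coordinate of the perturbed route. On the spheres of that route, take the chains given by

$$B_0=\beta(u),\qquad B_M=\beta(\varphi(u)),\qquad\lambda=\lambda_0+(u-u_0)\lambda_1+\tfrac12(u-u_0)^2\varphi''(u_0)\lambda_2 .$$

Their first derivative at $u_0$ is close to the first solution, which gives positivity and the foci. Their second derivative is a bounded vector plus $\varphi''(u_0)$ times a vector close to the second solution. By (6) and (11), the inner beams are convex once $\varphi''(u_0)$ is large. Finally, the factors $|\beta_j'|$ in the gains telescope to a number that tends to one as $(u_0,\varphi(u_0),\varphi'(u_0))\to(0,0,1)$. Since the route is amplifying, this gives property 3. □

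A **track** consists of a station for each vertex of the graph in Section III, a route for each edge, and a **lead-in**. The lead-in is a short straight segment followed by a short arc of the circle $\beta(0)$ of $I$, ending at the focus. We require these curves to be simple and disjoint, except that they share arcs of the station circles and branch from them at distinct junctions. For a perturbed route we keep the word *cell* for the perturbed cells.

**Proposition 8:** *There is a track, with algebraic data, all of whose routes satisfy the conclusion of Proposition 7.*

*Proof.* The generators of the subgroups $E(\theta,\cdot)$ span the translation along $T$ and the rotations about $N$ and $B$. These subgroups therefore generate $SE(3)$. Regard the displacement of $d$ cells as an analytic map $\mathbb R^{3d}\to SE(3)$. By Sard's theorem it has a regular point for some even $d$, and then its regular points are dense.

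Call a path of $d$ cells a *block* if its parameters are regular, its signs are $-,+,\dots,+$, and its length is less than one. There are arbitrarily short blocks, and every short arc $E(\theta,\ell)$ is a limit of blocks. The semigroup $S$ generated by the displacements of blocks is open. Its closure contains every $E(\theta,\ell)$ with $\ell\ge0$, and by periodicity their inverses. So $S$ is dense. For any $Q\in SE(3)$, the open set $QS^{-1}$ then meets $S$, which shows that $S=SE(3)$.

Place the stations far apart and attach the lead-in. Fix the first and last cell of every route, with $\theta=\pi/2$ and $\theta=-\pi/2$ respectively, a common $\ell$, and distinct values of $b$. Away from the station circle, outgoing and incoming cells lie on opposite sides of its plane, with strictly monotone height. Cells on the same side lie on distinct rotated copies of one curve about the axis of the circle. They are therefore disjoint off the circle.

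Attach a very short block to each free end, and complete each route by *inner* blocks, using $S=SE(3)$. An inner block can be translated slightly, because its two neighbors are regular and can be readjusted. A generic small translation separates it from any given nonadjacent block, end cell or lead-in, and preserves the separations already obtained. Adjacent pieces form an admissible path shorter than $\pi$. Such a path is simple, since its projection on its middle tangent is strictly monotone. Finitely many translations thus give a track of symmetric routes.

In an inner block of each route, roll the frame slightly about $T$ at the end of one link, so that $\sin^2\theta_2$ decreases, and readjust the next block. The routes are now amplifying. Their endpoint conditions are polynomial in the sines and cosines of the parameters. A last small perturbation therefore makes the data algebraic. □

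**Proposition 9:** *Let $G$ be a track or a simple needle path, and let $\varepsilon>0$ and $0<l_1<l_2$. There is $\eta>0$ such that every admissible path of length in $[l_1,l_2]$ that stays within $\eta$ of $G$ is $\varepsilon$-close to a path running along $G$, either forward or backward.*

*If $G$ is a track and $\eta$ is small enough, consider an admissible path of any length that stays within $\eta$ of $G$ and starts sufficiently near the initial state of the lead-in. It splits into pieces that are $\varepsilon$-close to the lead-in and to consecutive cells, the last piece possibly being incomplete.*

*Proof.* If the first claim failed, the Arzelà–Ascoli theorem would give a $C^1$ limit of counterexamples contained in $G$. The velocity of this limit is plus or minus the continuous unit tangent of $G$, with a constant sign. So it runs along $G$, a contradiction.

For the second claim, apply the first with a smaller tolerance to a window longer than any cell. The comparison path runs forward because the initial heading does. Cut when it reaches the end of the lead-in or of a cell, and repeat. Each cut is located by a new comparison path, so the errors do not accumulate. □

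## V. IMPLEMENTATION

We now choose the obstacles. The order matters, because the narrow edges depend on the range of values that the wide edges can carry. Each constant is rational and is chosen sufficiently small, or large, in terms of the earlier ones only.

**Construction 1**

**Step 1.** Take a track $G$ from Proposition 8. Since $f''(0)=2\Lambda$, we can choose $\Lambda$ so that Proposition 7 applies to $f$ at $u_0=0$ on every wide route. Fix $g>1$ below the total gain of each wide route. Let $\Gamma_r$ be the narrow route from $D_r$ to $A_r$ with short end pieces removed, so that its junctions remain in its interior.

**Step 2.** Give the lead-in a plane gate, normal to it where the segment meets the arc. Let $Q_\pm$ be the points of the circle of $I$ at a small arclength $\pm t_0$ from its focus, chosen algebraic and between its two gates. Choose $\rho$ so that the balls of radius $2\rho$ about all junctions, foci and $Q_\pm$ are disjoint, and meet $G$ only in the arcs through their centers. Place wedges at the gates of the lead-in and the wide routes. Place ridges at the foci of the stations and the wide routes.

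**Step 3.** Choose $\varepsilon$, much smaller than $\rho$, so that Propositions 3 and 4 apply at the stations and along the wide routes. The factors $g'$ are taken with product at least $g$ on each wide route. Require also that each $\Gamma_r$ be more than $3\varepsilon$ from the lead-in and the other routes. Take $\eta<\varepsilon$ from Proposition 9, and add the obstacle $\{\operatorname{dist}(P,G)>\eta\}$.

**Step 4.** Choose $K$ large, and choose $c_r$ with $|b_r-pK^2|\le p\alpha_r$. By (2),

$$\big(\bar u_r,\varphi_r(\bar u_r),\varphi_r'(\bar u_r)\big)=\big(\bar u_r,\;0,\;p(K+r/p)^2/b_r\big)\longrightarrow(0,0,1)\quad\text{as }K\to\infty.$$

This triple does not depend on $R$, while $\varphi_r''(\bar u_r)\to+\infty$ as $R\to\infty$. Choose $R$ so that Proposition 7 applies to every $\varphi_r$. Let $G_r$ be the resulting path at $u=\bar u_r$, extended to the caustics of its two stations. We take $K$ so large that the paths $G_r$, and the paths of the wide families for $0\le u\le1/(\Lambda(K-1))$, are within $\eta/2$ of their routes in position and heading.

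**Step 5.** Place wedges and ridges of small radius at the junctions and inner foci of each $G_r$. The constants in Propositions 3 and 4 are now fixed, and they determine the constant $L$ in the proof below. Take $\varepsilon_0$ from Proposition 2. Choose $\eta'$ small, and add the obstacles

$$\{\operatorname{dist}(P,\Gamma_r)<2\varepsilon,\ \operatorname{dist}(P,G_r)>\eta'\}.$$

**Step 6.** Let $\mathcal T$ be the closed ball of radius $\eta'$ about the midpoint of the first link of $G_{r_*}$. Let $\mathcal S$ be a small neighborhood of the initial state of the lead-in. Choose $c_*$ large and put $u_w=\omega(1/m_0)$. With $\beta$ and $c$ the beam and center of $I$, add the **selector**

$$\{P\in\mathbb B(Q_-,\rho)\cup\mathbb B(Q_+,\rho)\;:\;\beta(u_w)\cdot(P-c)>0\}.$$

Let $F_w$ be the complement of the union of these open obstacles. It is compact and semialgebraic. Only the selector depends on $w$, so $F_w$ is obtained from one fixed formula by substituting the rational number $u_w$, which is computable from $w$.

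**Theorem 1:** *The sets $F_w$, $\mathcal S$ and $\mathcal T$ of Construction 1 have the following properties.*

*(a) If the machine halts on $w$, then from every state in $\mathcal S$ there is a needle path with positive clearance in $F_w$ that ends within $\eta'/2$ of the center of $\mathcal T$.*

*(b) If the machine does not halt on $w$, no admissible path in $F_w$ leads from $\mathcal S$ to $\mathcal T$.*

*(c) If the machine halts on $w$, every admissible path in $F_w$ from $\mathcal S$ to $\mathcal T$ has clearance $O(g^{-t(w)})$, and every such needle path has at least $t(w)$ jumps.*

*Proof.* We begin with (b) and (c). Let $\gamma$ be an admissible path in $F_w$ from $\mathcal S$ to $\mathcal T$. We show that it defines a run.

By Proposition 9, $\gamma$ follows the lead-in and the routes of a walk from $I$ to $D_{r_*}$, and ends in the next cell. While it follows $\Gamma_r$, it is within $\eta'$ of $G_r$. By Proposition 9 again, that part is as close to $G_r$ as we wish when $\eta'$ is small.

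Hence $\gamma$ crosses the gates of its links inside the balls of their wedges. By (W1), it crosses them where $|P-c|\le1$. Proposition 3(b) therefore assigns a pair $(u,a)$ to each passage over a sphere. By transversality, the states at the gates are within $O(a^2)$ of the corresponding $\Sigma_i(u,a)$.

*Condition 3.* At $D_r$, the exit state tends to a state of the circle $\beta(\bar u_r)$ as $\eta'\to0$. Therefore

$$|u-\bar u_r|+|a|\le o(1)+O(a^2).$$

The last constant depends only on Steps 1 and 2, so that term is absorbed when $\varepsilon$ is small. This gives condition 3. The same argument applies at $A_r$, with $0$ in place of $\bar u_r$. Thus all pairs along a narrow route are near enough to their base values for Proposition 4.

*Condition 1.* Let $B$ be the pole with coordinates $(u,a)$ at $I$, and let $\Delta=u-u_w$. Since $\gamma$ avoids the selector, this circle has points $c+e_\pm$ near $Q_\pm$ with

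$$(B-\beta(u_w))\cdot e_\pm=-\beta(u_w)\cdot e_\pm\ge-O(a^2).$$

In the frame of the station,

$$B-\beta(u_w)=\Delta\,T-aN+o(|\Delta|+|a|),\qquad e_\pm=-\cos t_0\,N\pm\sin t_0\,T+o(1).$$

Hence $a\cos t_0-|\Delta|\sin t_0\ge-o(|\Delta|+|a|)$. It follows that $a\ge0$ and $|\Delta|=O(a)$.

*Condition 2.* Apply Proposition 4 to the links in order. The offset $a$ stays nonnegative. It is multiplied by at least $g$ on a wide route and by at least one on a narrow route. Within a route, every offset is bounded by a constant times the last, so the parameter of the route's beams changes in total by $O(\hat a)$. The last beam is $\beta\circ\varphi$, and $\varphi'>0$, so its offset agrees with that of the station. This gives $|\hat u-\varphi(u)|\le L\hat a$.

So $\gamma$ defines a run, and Proposition 2(b) proves (b). The run has at least $t(w)$ wide edges, so $a\le\varepsilon_0g^{-t(w)}$ at $I$. There $\gamma$ passes within $O(a)$ of the ridge, which bounds the clearance. No single unit arc is $\varepsilon$-close to a cell, so a needle path jumps in every complete cell. This proves (c).

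We turn to (a). The exact run of Proposition 2(a) defines a path of great arcs and links $\mathcal L_1,\dots,\mathcal L_J$. It starts on the circle $\beta(u_w)$ of $I$, and $\mathcal L_J$ is the first link after the final visit to $D_{r_*}$. The path stays within $\eta/2$ of $G$. For large $c_*$, it is within $\eta'/4$ of $G_r$ on the narrow routes and passes within $\eta'/4$ of the center of $\mathcal T$. It touches ridges, wedges and the selector, so we perturb it, working backwards from the end.

Choose a curve close to $\mathcal L_J$ by Proposition 5. Having curvature less than one is an open condition in $C^2$. A nearby curve of this kind therefore starts from every state in some neighborhood $U_J$ of the initial state of $\mathcal L_J$.

Suppose $U_{j+1}$ has been chosen. We obtain $U_j$ as follows.

1. By Proposition 5, replace $\mathcal L_j$ by a nearby curve of curvature less than one that ends on a great circle with $a>0$. Take this circle so near the exact one that it reaches the next exit gate at a state in $U_{j+1}$.
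2. By Proposition 3(a), the circle misses the closure of the ridge. Translate its arc slightly along the inward normal at its midpoint, and cut it at the two gates. The arc now lies strictly inside the sphere. For a small enough translation it still misses the closure of the ridge and still ends in $U_{j+1}$.
3. If the translation is small enough, openness gives a neighborhood $U_j$ of the initial state of $\mathcal L_j$ whose states can all be joined to the start of the translated arc, by curves of curvature less than one close to $\mathcal L_j$.

On the sphere of $I$, use the circle $(u_w,a)$ with $a>0$ so small that it exits in $U_1$. On its arc,

$$\beta(u_w)\cdot(P-c)=-\tan a\;X(u_w)\cdot(P-c)<0,$$

so it also misses the closure of the selector. Translate it inward in the same way. Any state of $\mathcal S$ can be joined to its start by a curve that is $C^2$-close to the straight segment of the lead-in.

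The resulting path is admissible, and beyond the lead-in it is as close to the exact path as we wish. It misses the closures of the ridges and the selector. It crosses every gate on its way strictly inside the sphere, so by (W2) it misses the closures of the wedges. By closeness, it also misses the closures of the two kinds of wall added in Steps 3 and 5. Stop it near the center of $\mathcal T$. It has positive clearance, and Proposition 1 replaces it by a needle path. □

## VI. CONSEQUENCES

In this section, we apply Theorem 1 to the infeasible start and the jump penalty of [10]. Fix a rational initial pose whose state lies in $\mathcal S$.

### A. Phase I

**Corollary 1:** *For semialgebraic free spaces in $\mathbb R^3$, the Phase I Problem and its strict version are complete for the recursively enumerable sets. They remain undecidable under the promise that each instance is either strictly feasible or infeasible. Undecidability also holds if needle paths are replaced by any larger class of admissible paths.*

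*Proof.* Theorem 1(a) and (b) give the reduction in every case. For membership, fix the number of modes and discard full turns around a circle. Each arc is then described by finitely many real numbers, and both feasibility and strict feasibility are first-order sentences over the reals. These are decidable, so it suffices to enumerate the number of modes. □

The last statement covers the needle with simultaneous insertion and rotation, as well as the spatial Dubins vehicle. Moreover, $t(w)$ has no computable upper bound on the halting inputs. By Theorem 1(c), no computable function of a strictly feasible instance gives a positive lower bound on its best clearance, or an upper bound on the number of jumps it requires.

### B. The Jump Penalty

Now treat the target as an objective rather than a constraint. Let $\phi:\mathbb R^3\to[0,1]$ be $C^2$ and semialgebraic, equal to $0$ within $\eta'/2$ of the center of $\mathcal T$ and to $1$ outside $\mathcal T$. With $\mu_f$ the final time and $\#\sigma$ the number of modes, put

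$$V_w(C)=\inf\big\{\phi(P(\mu_f))+C\cdot\#\sigma\;:\;\text{the trajectory stays in }F_w\big\}.$$

**Corollary 2:** *For rational $C>0$, the value $V_w(C)$ is an algebraic number computable from $w$ and $C$. It tends to $V_w(0)\in\{0,1\}$ as $C\downarrow0$, but $V_w(0)$ is not computable from $w$. No computable choice of a rational $C(w)>0$ guarantees $V_w(C(w))-V_w(0)\le1/2$ for all $w$.*

*Proof.* Staying in place costs at most $1+C$, so only sequences with $\#\sigma\le1+1/C$ matter. The infimum over these is first-order definable, hence algebraic and computable. By Theorem 1, $V_w(C)$ tends to $V_w(0)=0$ if the machine halts, and to $V_w(0)=1$ otherwise. A computable $C(w)$ with the stated property would therefore decide halting. □

## VII. CONCLUSION

For the switched bevel-tip needle among semialgebraic obstacles, no Phase I method can both find a feasible trajectory whenever a strictly feasible one exists and terminate on every infeasible instance. Requiring positive clearance, allowing a neighborhood of entry poses, and enlarging the target to a ball do not remove the difficulty. A bound on the number of jumps does, and in Corollary 2 a positive jump penalty is what makes the optimal value computable.

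The construction relies on exactly tuned curved obstacles and on arbitrarily long paths. It does not settle the strict problem when the obstacles are finitely many balls, as they are in the numerical example of [10].

## REFERENCES

[1] E. Asarin and A. Bouajjani. Perturbed Turing Machines and Hybrid Systems. In *IEEE Symposium on Logic in Computer Science*, 2001.

[2] E. Asarin, O. Maler, and A. Pnueli. Reachability Analysis of Dynamical Systems Having Piecewise-Constant Derivatives. *Theoretical Computer Science*, 138:35–65, 1995.

[3] L. Berkovitz. *Optimal Control Theory*. Springer, 1974.

[4] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[5] J. Conway. Unpredictable Iterations. In *Proceedings of the Number Theory Conference*, Boulder, 1972.

[6] V. Duindam, R. Alterovitz, S. Sastry, and K. Goldberg. Screw-Based Motion Planning for Bevel-Tip Flexible Needles in 3D Environments with Obstacles. In *IEEE International Conference on Robotics and Automation*, 2008.

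[7] S. Fortune and G. Wilfong. Planning Constrained Motion. *Annals of Mathematics and Artificial Intelligence*, 3:21–82, 1991.

[8] M. Fränzle. Analysis of Hybrid Systems: An Ounce of Realism Can Save an Infinity of States. In *Computer Science Logic*, 1999.

[9] M. Fu, O. Salzman, and R. Alterovitz. Toward Certifiable Motion Planning for Medical Steerable Needles. arXiv:2107.04939, 2021.

[10] H. Gonzalez, R. Vasudevan, M. Kamgarpour, S. Sastry, R. Bajcsy, and C. Tomlin. A Numerical Method for the Optimal Control of Switched Systems. In *IEEE Conference on Decision and Control*, 2010.

[11] T. Henzinger and J.-F. Raskin. Robust Undecidability of Timed and Hybrid Systems. In *Hybrid Systems: Computation and Control*, 2000.

[12] D. Kirkpatrick, I. Kostitsyna, and V. Polishchuk. Hardness Results for Two-Dimensional Curvature-Constrained Motion Planning. In *Canadian Conference on Computational Geometry*, 2011.

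[13] O. Kurganskyy, I. Potapov, and F. Sancho-Caparrini. Reachability Problems in Low-Dimensional Iterative Maps. *International Journal of Foundations of Computer Science*, 19(4), 2008.

[14] J.-P. Laumond, S. Sekhavat, and F. Lamiraux. Guidelines in Nonholonomic Motion Planning for Mobile Robots. In *Robot Motion Planning and Control*. Springer, 1998.

[15] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[16] E. Miranda and I. Ramos. Two-Dimensional Billiards Are Turing Complete. arXiv:2512.19156, 2025.

[17] C. Moore. Unpredictability and Undecidability in Dynamical Systems. *Physical Review Letters*, 64:2354–2357, 1990.

[18] J. Reif, J. Tygar, and A. Yoshida. Computability and Complexity of Ray Tracing. *Discrete & Computational Geometry*, 11, 1994.

[19] J. Schwartz and M. Sharir. On the Piano Movers' Problem II. *Advances in Applied Mathematics*, 4(3):298–351, 1983.

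[20] K. Solovey. Complexity of Planning. arXiv:2003.03632, 2020.

[21] W. Vega-Brown and N. Roy. Task and Motion Planning Is PSPACE-Complete. In *AAAI Conference on Artificial Intelligence*, 2020.
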